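# The Optimal Approximation Ratio for Resilient Non-Submodular Maximization over Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors and actuators are often chosen under a matroid constraint, and some of the chosen ones may later fail or be attacked. For monotone objectives of total curvature $c$, Tzoumas, Jadbabaie, and Pappas guarantee a fraction $(1-c)^3$ of the optimal post-attack value, using quadratically many evaluations of the objective. They ask whether this bound is tight. We show that it is not, and that the optimal ratio is
$$\max\Big\{(1-c)^2,\ 1-\frac{c}{1-\rho}\Big\}.$$
Under a cardinality constraint, $\rho$ is the fraction of the selection that can be removed. We define its analogue for every matroid. First, we give a deterministic algorithm that comes within any fixed $\varepsilon$ of this ratio with linearly many evaluations. It needs to know neither the curvature nor the attacker's budget. Second, we prove that any constant improvement takes exponentially many evaluations, for all $c,\rho\in(0,1)$, even with randomization. Third, we show that if the number of removals is logarithmic, then polynomial time suffices to approach $1-c$, the optimal ratio without attacks.

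## I. Introduction

Many design tasks require a selection that stays useful after part of it is lost:

- (*Control*) *Sensor selection*: which sensors should feed an estimator, if some of them may be jammed?
- (*Robotics*) *Motion planning*: which move should each robot make, if some robots may be disabled?
- (*Optimization*) *Feature selection*: which features should a predictor use, if some may be missing later?

Tzoumas, Jadbabaie, and Pappas [1] model such tasks by the problem
$$\max_{\mathcal A\in\mathcal I}\ \ \min_{\mathcal B\subseteq\mathcal A,\ \mathcal B\in\mathcal I'}\ f(\mathcal A\setminus\mathcal B).\tag{1}$$
Here $(\mathcal V,\mathcal I)$ is a matroid, $\mathcal I'$ lists the possible removals, and $f$ is non-decreasing but need not be submodular. Their algorithm makes $O(|\mathcal V|^2)$ evaluations of $f$ and has approximation ratio $(1-c_f)^3$, where $c_f$ is the total curvature of $f$. Without removals, the optimal ratio is $1-c_f$ [2]. The tightness of the cubic bound is left open in [1], and its optimality is left open again in [3, Section III-B].

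Most other work on eq. (1) assumes submodularity. Under a cardinality constraint, constant ratios are known when a sufficiently small part of the selection is removed [4], [5], and curvature-dependent ratios are known for any number of removals [6]. Zhou et al. [7, Remark 2] show that a myopic selection achieves $1-\kappa_f$ in multi-robot planning, where $\kappa_f$ is the submodular curvature.

For non-submodular objectives under a cardinality constraint, Bogunovic, Zhao, and Cevher [8] give guarantees in terms of other parameters, which also cover some functions with $c_f=1$. The ratio in their main theorem is below $0.39$. It is also below $(1-c_f)^2$ when its parameters are replaced by their lower bound $1-c_f$.

**Contributions.** We determine how well eq. (1) can be approximated in terms of $c_f$ and a number $\rho\in[0,1]$ that we call the *exposure*. When $\beta$ out of $\alpha$ freely chosen elements can be removed, $\rho=\beta/\alpha$. Define
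$$R(c,\rho)\triangleq\max\Big\{(1-c)^2,\ 1-\frac{c}{1-\rho}\Big\}\ \text{ for }\rho<1,\qquad R(c,1)\triangleq(1-c)^2.\tag{2}$$

- (*Solution*) For every matroid, we achieve $R(c_f,\rho)$ up to an arbitrarily small error, and never less than $(1-c_f)^2$. For fixed error and curvature, this takes $O(|\mathcal V|)$ evaluations (Theorem 1).
- (*Optimality*) Exceeding $R(c,\rho)$ by a constant takes $2^{\Omega(|\mathcal V|)}$ evaluations, already for uniform matroids (Theorem 2).
- (*Few removals*) With $2^{O(\beta)}\,\mathrm{poly}(|\mathcal V|)$ evaluations, we achieve $1-c_f$ up to an arbitrarily small error, for every matroid (Theorem 3).

Several ingredients come from earlier work. Modular surrogates for bounded-curvature functions, and surrogates recomputed from the marginal gains along a chain, are used by Iyer, Jegelka, and Bilmes [9], [10]. Averaging over the level sets of a vector is the device behind the Lovász extension [11]. Our lower bound hides a random set, as in Svitkina and Fleischer [12], and keeps the function symmetric inside a narrow band, as in Horel and Singer [13]. The bound $(1-c_f)^2$ alone follows from a short exchange argument. The main new steps are the exposure-dependent bound and the hard instances that match it.

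**Organization of the rest of the paper.** Section II states the problem, Section III the algorithms, and Section IV the results. Section V lists open questions. The appendices contain the proofs.

**Notation.** We write $\mathcal X+v$ for $\mathcal X\cup\{v\}$, and $\mathcal X-v$ for $\mathcal X\setminus\{v\}$. Also, $f(v)\triangleq f(\{v\})$ and $f(v\mid\mathcal X)\triangleq f(\mathcal X+v)-f(\mathcal X)$. For a vector $w$, we set $w(\mathcal X)\triangleq\sum_{v\in\mathcal X}w_v$. Finally, $t_+\triangleq\max\{t,0\}$.

## II. Resilient Non-Submodular Maximization over Matroid Constraints

**Definition 1 (Matroid [14, Chapter 39]).** A matroid $(\mathcal V,\mathcal I)$ consists of a finite set $\mathcal V$ and a non-empty family $\mathcal I$ of *independent* subsets, with two properties:

- $\mathcal I$ is closed under taking subsets;
- if $\mathcal X,\mathcal Y\in\mathcal I$ and $|\mathcal X|<|\mathcal Y|$, then $\mathcal X+y\in\mathcal I$ for some $y\in\mathcal Y\setminus\mathcal X$.

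A *basis* is a maximal independent set, and a *circuit* is a minimal dependent set. A *uniform* matroid only bounds the size of a set. In a *direct sum* of matroids on disjoint blocks, a set is independent when its part in each block is. A *partition* matroid is a direct sum of uniform matroids.

**Problem 1.** The following are given:

- a matroid $(\mathcal V,\mathcal I)$, written as a direct sum over blocks $\mathcal V_1,\dots,\mathcal V_q$ (so $q=1$ allows any matroid);
- a non-empty family $\mathcal I'$, closed under taking subsets, such that whether $\mathcal B\in\mathcal I'$ depends only on $|\mathcal B\cap\mathcal V_1|,\dots,|\mathcal B\cap\mathcal V_q|$;
- an evaluation oracle for a non-decreasing function $f:2^{\mathcal V}\to\mathbb R$ with $f(\emptyset)=0$.

Find a set $\mathcal A\in\mathcal I$ that maximizes the *resilient value*
$$F(\mathcal A)\triangleq\min_{\mathcal B\subseteq\mathcal A,\ \mathcal B\in\mathcal I'}f(\mathcal A\setminus\mathcal B).$$
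We denote the optimal value by $f^\star$.

Problem 1 contains both cases treated in [1]: any matroid $\mathcal I$ with a uniform $\mathcal I'$, and two partition matroids on the same blocks.

## III. Algorithms for Problem 1

The algorithms assume $c_f<1$ (Definition 2 below). In that case, an element with $f(v)=0$ has zero marginal gain everywhere, and deleting it does not change $f^\star$. We assume that such elements have been deleted, so that all marginal gains are positive.

### A. Intuition behind Algorithm 1

Algorithm 1 stores a weight $w_v$ for each element, equal to a marginal gain of $v$ that it has observed. It selects a basis $\mathcal A$ of maximum weight. Two things can then go wrong, and each costs a factor $1-c_f$.

*a) Unselected elements may be better than they appear.* This loss occurs even without an attacker.

*b) Selected elements may be worse than they appear once the attack has happened.* This matters only for elements that had a good substitute. The algorithm therefore records the weight $\theta_v$ of the best substitute for each $v\in\mathcal A$, and arranges $\mathcal A$ in a chain that starts with the largest ratios $\theta_v/w_v$. It then checks that the marginal gains along this chain are close to the weights. We show that this single chain limits the second loss for all removals at once.

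---

**Algorithm 1.** Selection for any number of removals.

*Input:* matroid $(\mathcal V,\mathcal I)$; function $f$; tolerance $\varepsilon\in(0,1)$. *Output:* basis $\mathcal A$.

1. Set $w_v\leftarrow\min\{f(v),\,f(v\mid\mathcal V-v)\}$ for all $v\in\mathcal V$.
2. Let $\mathcal A$ be a basis that maximizes $w(\mathcal A)$.
3. For $v\in\mathcal A$, set $\theta_v\leftarrow\max\{w_y: y\notin\mathcal A,\ \mathcal A-v+y\in\mathcal I\}$, or $\theta_v\leftarrow0$ if there is no such $y$.
4. Sort $\mathcal A$ by non-increasing $\theta_v/w_v$. Let $\mathcal Q_v$ be the set of elements that precede $v$.
5. Separately, list $\mathcal A$ as $z_1,z_2,\dots$ by non-increasing $\theta_v$.
6. For $j=1,\dots,|\mathcal A|$:
   - *inspect* $z_j$, that is, set $d_{z_j}\leftarrow\big(1-f(z_j\mid\mathcal Q_{z_j})/w_{z_j}\big)_+$;
   - if $\sum_{i\le j}d_{z_i}>\varepsilon j$, set $w_{z_i}\leftarrow(1-d_{z_i})w_{z_i}$ for all $i\le j$, and go to line 2.
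7. Return $\mathcal A$.

---

### B. Description of steps in Algorithm 1

*a) Selection (lines 2–3).* Each execution of line 2 starts a *round*. The basis is found by the matroid greedy algorithm. These lines do not evaluate $f$.

*b) The two orders (lines 4–5).* The first order defines the chain. The second decides which marginal gains along the chain are inspected first.

*c) Inspection (line 6).* The number $d_v$ is the relative shortfall of $v$. A round is abandoned as soon as the average shortfall exceeds $\varepsilon$. The evaluations spent in that round can then be charged to the decrease of the weights.

### C. A variant for few removals

Let $\beta\ge1$ bound the size of the sets in $\mathcal I'$. When $\beta$ is small, one can test every removal among the heaviest selected elements.

---

**Algorithm 2.** Selection for few removals.

*Input:* as in Algorithm 1, together with $\beta$. *Output:* basis $\mathcal A$.

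1. Initialize $w$ as in Algorithm 1, and set $k\leftarrow\lceil1/\varepsilon\rceil+1$.
2. Let $\mathcal A$ be a basis that maximizes $w(\mathcal A)$, and let $\mathcal H$ consist of its $\min\{k\beta,|\mathcal A|\}$ heaviest elements.
3. Search for $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|\le\beta$ and $f(\mathcal A\setminus\mathcal C)<(1-\varepsilon)\,w(\mathcal A\setminus\mathcal C)$. If there is none, return $\mathcal A$.
4. List $\mathcal A\setminus\mathcal C$ as $v_1,v_2,\dots$. Set $w_{v_i}\leftarrow\min\{w_{v_i},\,f(v_i\mid\{v_1,\dots,v_{i-1}\})\}$ for all $i$, and go to line 2.

---

## IV. Performance Guarantees for Algorithms 1 and 2

### A. Total curvature of non-decreasing functions

**Definition 2 (Total curvature [2]).** The total curvature $c_f$ is the least $c\in[0,1]$ such that
$$f(v\mid\mathcal X)\ge(1-c)\,f(v\mid\mathcal Y)\qquad\text{for all }v\in\mathcal V\text{ and }\mathcal X,\mathcal Y\subseteq\mathcal V-v.$$

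The function $f$ is *submodular* if $f(v\mid\mathcal X)$ is non-increasing in $\mathcal X\subseteq\mathcal V-v$, and *supermodular* if it is non-decreasing. For submodular $f$, the number $c_f$ equals the usual curvature $\kappa_f$.

### B. Rank and exposure

The *rank* $r(\mathcal X)$ is the largest size of a subset of $\mathcal X$ that belongs to $\mathcal I$. We write $\alpha\triangleq r(\mathcal V)$.

**Definition 3 (Exposure).** The exposure of an instance of Problem 1 is the least $\rho\ge0$ such that
$$|\mathcal B\cap\mathcal Z|\le\rho\,r(\mathcal Z)$$
for every $\mathcal B\in\mathcal I\cap\mathcal I'$ and every union $\mathcal Z$ of circuits of $(\mathcal V,\mathcal I)$.

The exposure is at most $1$, and deleting elements does not increase it. The following cases follow directly from the definition.

- If $\mathcal I$ and $\mathcal I'$ are uniform of ranks $\alpha$ and $\beta$, with $\beta\le\alpha<|\mathcal V|$, then $\rho=\beta/\alpha$.
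- If they are partition matroids with block capacities $\alpha_i$ and $\beta_i$, then $\rho\le\max_i\beta_i/\alpha_i$.
- If $\mathcal I'$ is uniform of rank $\beta$ and every circuit of $\mathcal I$ has more than $g\ge1$ elements, then $\rho\le\beta/g$.

### C. Performance analysis

**Theorem 1 (Performance of Algorithm 1).** *Take an instance of Problem 1 with $c_f<1$ and exposure $\rho$.*

1. *(Approximation performance) Algorithm 1 returns a set $\mathcal A\in\mathcal I$ with*
$$F(\mathcal A)\ \ge\ \max\big\{(1-c_f)^2,\ R(c_f,\rho)-2\varepsilon\big\}\,f^\star.\tag{3}$$
*If $f$ is submodular or supermodular, then also $F(\mathcal A)\ge(1-c_f)f^\star$.*

2. *(Running time) Let $N\triangleq\frac{|\mathcal V|}{\varepsilon}\ln\frac1{1-c_f}$. Algorithm 1 makes at most $2N+4|\mathcal V|+1$ evaluations of $f$. It runs for at most $N+1$ rounds, each with $O(|\mathcal V|^2)$ independence tests and other operations.*

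**Theorem 2 (Optimality).** *Fix $c\in(0,1)$, $\sigma\in[0,1)$, and $\varepsilon\in(0,1)$. There are positive constants $K,\alpha_0,\delta$ with the following property.*

*Let $(\mathcal V,\mathcal I)$ be any matroid of rank $\alpha\ge\alpha_0$ whose ground set is a union of $K$ disjoint bases. Let $\mathcal I'$ be uniform of rank $\beta$, where $|\beta/\alpha-\sigma|\le\delta$. For every randomized algorithm that makes at most $e^{\delta\alpha}$ evaluations and returns a set $\mathcal A\in\mathcal I$:*

1. *some non-decreasing $f$ with $c_f\le c$ and $f^\star>0$ has $\mathbb E[F(\mathcal A)]\le(R(c,\sigma)+\varepsilon)f^\star$;*
2. *some non-decreasing submodular $f$ with $\kappa_f\le c$ and $f^\star>0$ has $\mathbb E[F(\mathcal A)]\le(1-c\sigma+\varepsilon)f^\star$.*

**Theorem 3 (Performance of Algorithm 2).** *In the setting of Theorem 1, Algorithm 2 returns a set $\mathcal A\in\mathcal I$ with*
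$$F(\mathcal A)\ge(1-c_f-2\varepsilon)f^\star.$$
*It makes at most $2|\mathcal V|+1+(N+1)\big((ek)^\beta+\alpha\big)$ evaluations of $f$.*

**Provable approximation performance.** The theorems have the following consequences.

*a) The optimal ratio.* Theorem 2 applies to the uniform matroid of rank $\alpha$ on $K\alpha$ elements, with $\beta=\lfloor\sigma\alpha\rfloor$. Its exposure is at most $\sigma$. Hence $R$ is the exact threshold: linearly many evaluations approach it, and exponentially many are needed to exceed it by a constant. The threshold falls from $1-c$ at $\rho=0$ to $(1-c)^2$ at $\rho=(1-c)/(2-c)$, and is constant afterwards.

| $c$ | $(1-c)^3$, from [1] | $R(c,0.1)$ | $R(c,0.25)$ | $R(c,\rho)$ for $\rho\ge0.5$ |
|---|---|---|---|---|
| 0.2 | 0.512 | 0.778 | 0.733 | 0.640 |
| 0.5 | 0.125 | 0.444 | 0.333 | 0.250 |
| 0.8 | 0.008 | 0.111 | 0.040 | 0.040 |

*b) Exposure cannot be replaced by $\beta/\alpha$.* Suppose each of $\alpha$ robots chooses one of $K$ moves, and any $\beta$ robots can be attacked, where $1\le\beta\le\alpha/2$. The exposure is $1$. Apply Theorem 2 with $\sigma=1/2$ to $2\beta$ of the robots, and give the moves of the others no value. Exceeding $(1-c)^2$ by a constant then takes $2^{\Omega(\beta)}$ evaluations, however small $\beta/\alpha$ is.

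*c) Submodular objectives.* Theorem 1 replaces the terms $\frac{1-\kappa_f}{1+\kappa_f}$ and $\frac{1-\kappa_f}{\kappa_f}(1-e^{-\kappa_f})$ of [1] by $1-\kappa_f$. This extends the observation in [7] to all of Problem 1. Letting $\sigma\to1$ in part 2 of Theorem 2 shows that no better bound holds in terms of $\kappa_f$ alone. We do not improve the rank-dependent submodular bounds of [1], which are larger than $1-\kappa_f$ for some parameters.

**Running time.** For fixed $c_f$ and $\varepsilon$, Algorithm 1 makes $O(|\mathcal V|)$ evaluations, compared with $O(|\mathcal V|^2)$ in [1], although it may make more independence tests. It never uses $\mathcal I'$, so one output satisfies ineq. (3) against every attacker allowed by Problem 1.

Algorithm 2 runs in polynomial time when $\beta=O(\log|\mathcal V|)$. Its ratio cannot be improved by a constant in polynomial time, by Theorem 2 with $\sigma=0$. Its exponential dependence on $\beta$ is necessary, by paragraph (b).

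## V. Concluding Remarks & Future Work

We determined the optimal approximation ratio for Problem 1 as a function of total curvature and exposure, which answers the tightness question of [1]. The ratio is optimal in the worst case over instances with these two parameters. Particular matroids may allow more, for example those whose rank is close to $|\mathcal V|$.

Two related questions are not settled here. One is the optimal ratio for submodular objectives at a given curvature and exposure. The other is the optimal dependence on total curvature in the sequential problem of [3].

## Appendix A: Notation

Except in Appendix D, we write $c\triangleq c_f<1$. Throughout, $\gamma\triangleq1-c$.

Let $\ell_v$ and $u_v$ be the minimum and maximum of $f(v\mid\mathcal X)$ over $\mathcal X\subseteq\mathcal V-v$. Call a vector $w$ *valid* if $\ell_v\le w_v\le u_v$ for all $v$. By Definition 2, a valid vector satisfies
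$$0<\gamma w_v\le\gamma u_v\le\ell_v\le w_v.\tag{4}$$

In Lemmas 3–5, we use the following setting:

- $w$ is valid, and $\mathcal A$ is a basis of maximum $w$-weight;
- $\theta$ is defined as in line 3 of Algorithm 1;
- $\mathcal B\subseteq\mathcal A$ belongs to $\mathcal I'$, and $\mathcal S\triangleq\mathcal A\setminus\mathcal B$;
- $M\triangleq\sum_{v\in\mathcal S}\max\{\ell_v,\theta_v\}$.

No exchange can increase the weight of $\mathcal A$, so
$$0\le\theta_v\le w_v\qquad\text{for all }v\in\mathcal A.\tag{5}$$

## Appendix B: Preliminary Lemmas

**Lemma 1.** *For all $\mathcal X,\mathcal T\subseteq\mathcal V$,*
$$f(\mathcal X)\ge f(\mathcal T)+\ell(\mathcal X\setminus\mathcal T)-u(\mathcal T\setminus\mathcal X).$$
*In particular, $\ell(\mathcal X)\le f(\mathcal X)\le u(\mathcal X)$.*

*Proof.* Adding elements one at a time gives $f(\mathcal X)-f(\mathcal X\cap\mathcal T)\ge\ell(\mathcal X\setminus\mathcal T)$ and $f(\mathcal T)-f(\mathcal X\cap\mathcal T)\le u(\mathcal T\setminus\mathcal X)$. Subtract the second inequality from the first. For the last claim, take one of the two sets to be empty. ∎

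**Lemma 2.** *In both algorithms, $w$ is always valid. The potential $\Phi\triangleq\sum_v\ln w_v$ never increases, and its total decrease is at most $|\mathcal V|\ln(1/\gamma)=\varepsilon N$.*

*Proof.* Initially, $w_v$ is a marginal gain of $v$. Each update replaces it by the minimum of itself and another marginal gain of $v$. For Algorithm 1, this holds because $(1-d_v)w_v=\min\{w_v,f(v\mid\mathcal Q_v)\}$. Hence $w_v$ is non-increasing and stays in $[\ell_v,u_v]$. Finally, $u_v/\ell_v\le1/\gamma$. ∎

**Lemma 3.** $\gamma f^\star\le M\le w(\mathcal S)$.

*Proof.* The second inequality follows from ineqs. (4) and (5).

For the first, we note that $F$ is non-decreasing. Indeed, let $\mathcal X\subseteq\mathcal X'$, and let $\mathcal B'\in\mathcal I'$ be a removal from $\mathcal X'$. Then $\mathcal B'\cap\mathcal X\in\mathcal I'$, so $f(\mathcal X'\setminus\mathcal B')\ge f(\mathcal X\setminus\mathcal B')\ge F(\mathcal X)$. Hence some basis $\mathcal O$ has $F(\mathcal O)=f^\star$.

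Brualdi's theorem [15] states that for any two bases $\mathcal A$ and $\mathcal O$, there is a bijection $\pi:\mathcal A\setminus\mathcal O\to\mathcal O\setminus\mathcal A$ such that every $\mathcal A-v+\pi(v)$ is a basis. Extend $\pi$ by the identity on $\mathcal A\cap\mathcal O$.

All bases have the same number of elements in a given block $\mathcal V_i$, so $v$ and $\pi(v)$ lie in the same block. Therefore $\pi(\mathcal B)\in\mathcal I'$, and Lemma 1 gives
$$f^\star\le f(\mathcal O\setminus\pi(\mathcal B))=f(\pi(\mathcal S))\le\sum_{v\in\mathcal S}u_{\pi(v)}.$$
If $\pi(v)=v$, then $\gamma u_{\pi(v)}\le\ell_v$. Otherwise, $\pi(v)$ is one of the elements $y$ in the definition of $\theta_v$, so $\gamma u_{\pi(v)}\le w_{\pi(v)}\le\theta_v$. Summing over $\mathcal S$ gives $\gamma f^\star\le M$. ∎

**Lemma 4.** $\theta(\mathcal B)\le\rho\,\theta(\mathcal A)$.

*Proof.* For $y\notin\mathcal A$, the set $\mathcal A+y$ contains a unique circuit $\mathcal C_y$. For $v\in\mathcal A$, the set $\mathcal A-v+y$ is independent exactly when $v\in\mathcal C_y$ [14, Chapter 39].

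Fix $\lambda>0$, and let $\mathcal Z_\lambda$ be the union of the circuits $\mathcal C_y$ over all $y\notin\mathcal A$ with $w_y\ge\lambda$. Then
$$\mathcal A\cap\mathcal Z_\lambda=\{v\in\mathcal A:\theta_v\ge\lambda\}.$$
This set is independent. It also spans $\mathcal Z_\lambda$, since it contains $\mathcal C_y-y$ for each of these $y$. So $r(\mathcal Z_\lambda)=|\mathcal A\cap\mathcal Z_\lambda|$. As $\mathcal B\in\mathcal I\cap\mathcal I'$, Definition 3 yields
$$|\{v\in\mathcal B:\theta_v\ge\lambda\}|\le\rho\,|\{v\in\mathcal A:\theta_v\ge\lambda\}|.$$
Integrating over $\lambda>0$ proves the lemma. ∎

**Lemma 5.** *Assume $c>0$. Let $\mathcal Q_v$ be as in line 4 of Algorithm 1, and let $d_v=(1-f(v\mid\mathcal Q_v)/w_v)_+$ for $v\in\mathcal A$. Then*
$$f(\mathcal S)\ \ge\ M-\frac c\gamma\,\theta(\mathcal B)-\sum_{v\in\mathcal A}\theta_vd_v.$$

*Proof.* For $v\in\mathcal A$, define
$$x_v\triangleq\frac1c\Big(\frac{\theta_v}{w_v}-\gamma\Big)_+.$$
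By ineq. (5), we have $x_v\in[0,1]$ and
$$x_vw_v=\frac{(\theta_v-\gamma w_v)_+}{c}\le\frac{\theta_v-\gamma\theta_v}{c}=\theta_v.\tag{6}$$

For $\lambda\in[0,1]$, let $\mathcal T_\lambda\triangleq\{v\in\mathcal A:x_v>\lambda\}$. Since $x_v$ is a non-decreasing function of $\theta_v/w_v$, this set is a prefix of the order in line 4. Its value therefore telescopes:
$$f(\mathcal T_\lambda)=\sum_{v\in\mathcal T_\lambda}f(v\mid\mathcal Q_v)\ge\sum_{v\in\mathcal T_\lambda}(1-d_v)w_v.$$
Since $\mathcal T_\lambda\setminus\mathcal S=\mathcal T_\lambda\cap\mathcal B$, Lemma 1 gives
$$f(\mathcal S)\ge\sum_{v\in\mathcal T_\lambda}(1-d_v)w_v+\ell(\mathcal S\setminus\mathcal T_\lambda)-u(\mathcal T_\lambda\cap\mathcal B).$$
Each $v$ belongs to $\mathcal T_\lambda$ for a set of $\lambda$ of measure $x_v$. Integrating over $[0,1]$ and regrouping,
$$f(\mathcal S)\ge\sum_{v\in\mathcal S}\big[x_vw_v+(1-x_v)\ell_v\big]-\sum_{v\in\mathcal B}x_v(u_v-w_v)-\sum_{v\in\mathcal A}x_vw_vd_v.\tag{7}$$

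We bound the three sums in ineq. (7) term by term.

- In the first sum, each term is at least $\ell_v$, because $w_v\ge\ell_v$. Because $\ell_v\ge\gamma w_v$, each term is also at least
$$\gamma w_v+c\,x_vw_v=\gamma w_v+(\theta_v-\gamma w_v)_+\ge\theta_v.$$
So the first sum is at least $M$.
- In the second sum, ineq. (4) gives $u_v-w_v\le(c/\gamma)w_v$. By ineq. (6), each term is then at most $(c/\gamma)\theta_v$.
- In the third sum, each term is at most $\theta_vd_v$, by ineq. (6). ∎

## Appendix C: Proof of Theorem 1

Part 2 is proved independently of part 1, and shows that Algorithm 1 terminates.

### A. Proof of part 1 (approximation performance)

Let $w,\mathcal A,\theta,d$ take their values in the last round, and let $\mathcal B$ be a worst-case removal from $\mathcal A$. Thus $F(\mathcal A)=f(\mathcal S)$. By Lemma 1, ineq. (4), and Lemma 3, in this order,
$$f(\mathcal S)\ge\ell(\mathcal S)\ge\gamma\,w(\mathcal S)\ge\gamma^2f^\star.$$

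This proves ineq. (3) when $R(c,\rho)=\gamma^2$. So assume $R(c,\rho)>\gamma^2$. Then $c>0$, $\rho<1$, and $c/(1-\rho)<1-\gamma^2=c(1+\gamma)$. Consequently,
$$R(c,\rho)=1-\frac c{1-\rho}\qquad\text{and}\qquad\frac1{1-\rho}<2.\tag{8}$$

The last round was not abandoned, so $\sum_{i\le j}d_{z_i}\le\varepsilon j$ for every $j$. Put $t_j\triangleq\theta_{z_j}$ for $j\le\alpha$, and $t_{\alpha+1}\triangleq0$. The sequence $(t_j)$ is non-increasing, so summation by parts gives
$$\sum_{v\in\mathcal A}\theta_vd_v=\sum_{j=1}^{\alpha}(t_j-t_{j+1})\sum_{i\le j}d_{z_i}\le\varepsilon\sum_{j=1}^{\alpha}j\,(t_j-t_{j+1})=\varepsilon\,\theta(\mathcal A).\tag{9}$$
In addition, Lemma 4 gives
$$(1-\rho)\,\theta(\mathcal A)\le\theta(\mathcal S)\le M.\tag{10}$$
Therefore,
$$\begin{aligned}
f(\mathcal S)&\ge M-\Big(\frac{c\rho}{\gamma}+\varepsilon\Big)\theta(\mathcal A)\\
&\ge\Big(\gamma-\frac{c\rho+\gamma\varepsilon}{1-\rho}\Big)\frac M\gamma\\
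&=\Big(1-\frac{c+\gamma\varepsilon}{1-\rho}\Big)\frac M\gamma\\
&\ge\big(R(c,\rho)-2\varepsilon\big)\frac M\gamma.
\end{aligned}$$
The first step combines Lemma 5, Lemma 4, and ineq. (9). The second uses ineq. (10), the third uses $\gamma=1-c$, and the last uses eq. (8).

If $R(c,\rho)-2\varepsilon\ge0$, ineq. (3) now follows from $M/\gamma\ge f^\star$ (Lemma 3). Otherwise it follows from the bound $\gamma^2f^\star$ above.

Finally, $\ell_v=f(v\mid\mathcal V-v)$ when $f$ is submodular, and $\ell_v=f(v)$ when $f$ is supermodular. In both cases $w=\ell$ throughout the run. Lemmas 1 and 3 then give $f(\mathcal S)\ge\ell(\mathcal S)=w(\mathcal S)\ge\gamma f^\star$. ∎

### B. Proof of part 2 (running time)

A round that is abandoned after $j$ inspections decreases $\Phi$ by
$$\sum_{i\le j}\ln\frac1{1-d_{z_i}}\ge\sum_{i\le j}d_{z_i}>\varepsilon j.$$
By Lemma 2, the abandoned rounds make at most $N$ inspections in total. Each makes at least one, so there are at most $N+1$ rounds. The last round makes $\alpha\le|\mathcal V|$ inspections.

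An inspection takes two evaluations, and line 1 takes $2|\mathcal V|+1$. The total is at most $2N+4|\mathcal V|+1$. The remaining work in a round consists of sorting, one run of the matroid greedy algorithm, and at most $|\mathcal V|^2$ independence tests in line 3. ∎

## Appendix D: Proof of Theorem 2

Here $c$ is the constant in the theorem. Let
$$\eta\triangleq\varepsilon(1-\sigma)/12,\qquad s\triangleq\alpha-\beta.$$
Each part uses a number $p\in(0,1)$, specified below, that depends only on $c$ and $\sigma$. Choose an integer $K$ such that $(1-p)^K\le\eta^2$ for each of these numbers. Set $\delta\triangleq\eta^2/K$, and choose $\alpha_0$ with $4e^{-\delta\alpha_0}\le\eta$. Since $\delta\le\eta$,
$$|\beta-\sigma\alpha|\le\eta\alpha,\qquad s-2\eta\alpha\ge(1-\sigma-3\eta)\alpha\ge\tfrac34(1-\sigma)\alpha.\tag{11}$$

### A. Steps common to both parts

Let $\mathcal P$ contain each element of $\mathcal V$ independently with probability $p$. Call a set $\mathcal X$ *balanced* if
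$$\big|\,|\mathcal X\cap\mathcal P|-p|\mathcal X|\,\big|\le\eta\alpha.$$
In each part we define a function $f_{\mathcal P}$, and a function $f_0$ that does not depend on $\mathcal P$, such that the two agree on all balanced sets. The marginal gains of $f_{\mathcal P}$ will be positive. Since $\beta<\alpha$, this ensures $f^\star>0$.

*a) The algorithm does not detect $\mathcal P$.* Hoeffding's inequality [16] states that a sum of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/m}$. As $|\mathcal V|=K\alpha$, a fixed set is unbalanced with probability at most $2e^{-2\delta\alpha}$.

Fix the algorithm's random choices, and run it on $f_0$. Its queries and its output $\mathcal A$ are at most $2e^{\delta\alpha}$ sets, none of which depends on $\mathcal P$. All of them are balanced with probability at least $1-4e^{-\delta\alpha}\ge1-\eta$. In that event, the run on $f_{\mathcal P}$ receives the same answers and returns the same balanced set $\mathcal A$.

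*b) The set $\mathcal P$ has almost full rank.* Reveal $\mathcal P$ on the $K$ disjoint bases, one basis at a time. Suppose the part revealed so far has rank $\alpha-h$. The next basis contains $h$ elements that extend a maximal independent subset of that part to a basis. Each of them lies in $\mathcal P$ with probability $p$, so the rank grows by at least $ph$ in expectation. Hence
$$\mathbb E[\alpha-r(\mathcal P)]\le(1-p)^K\alpha\le\eta^2\alpha.$$
By Markov's inequality, $r(\mathcal P)\ge(1-\eta)\alpha$ with probability at least $1-\eta$.

*c) Consequences.* Let $E$ be the event that the conclusions of both (a) and (b) hold. Its probability is at least $1-2\eta$. On $E$, we have two facts.

- **(P1)** Some basis keeps at least $s-\eta\alpha$ elements of $\mathcal P$ after any $\beta$ removals. To obtain it, extend a maximal independent subset of $\mathcal P$ to a basis.
- **(P2)** If $p\le\sigma$, some allowed removal from $\mathcal A$ leaves a set $\mathcal S$ with $|\mathcal S|\le s$ and $|\mathcal S\cap\mathcal P|\le2\eta\alpha$. Indeed, $|\mathcal A\cap\mathcal P|\le(\sigma+\eta)\alpha\le\beta+2\eta\alpha$. It suffices to remove $\min\{\beta,|\mathcal A|\}$ elements, taking those in $\mathcal P$ first.

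Let $\mu\triangleq R(c,\sigma)$ in part 1, and $\mu\triangleq1-c\sigma$ in part 2. We show below that, on $E$, the objective $f_{\mathcal P}$ satisfies
$$\frac{F(\mathcal A)}{f^\star}\le\frac{\mu s+3\eta\alpha}{s-2\eta\alpha}.\tag{12}$$

This implies the theorem, as follows. By $\mu\le1$ and ineq. (11), the right-hand side is at most
$$\mu+\frac{5\eta\alpha}{s-2\eta\alpha}\le\mu+\frac{5\varepsilon}9.$$
Outside $E$ the ratio is at most $1$. Its expectation over $\mathcal P$ is thus at most $\mu+5\varepsilon/9+2\eta\le\mu+\varepsilon$. This holds for every value of the algorithm's random choices. Averaging over them, some fixed $\mathcal P$ has expected ratio at most $\mu+\varepsilon$.

### B. Proof of part 1 (non-decreasing functions)

*a) Parameters.* Let $\bar p\triangleq\gamma/(1+\gamma)$. Take $p\triangleq\min\{\sigma,\bar p\}$ if $\sigma>0$, and $p\triangleq\bar p$ if $\sigma=0$. Define
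$$a\triangleq\frac{1-p/\gamma}{1-p},\qquad D\triangleq\frac1\gamma-a.$$
The quantity $\gamma a=1-c/(1-p)$ decreases from $\gamma$ to $\gamma^2$ as $p$ goes from $0$ to $\bar p$. Hence
$$\gamma\le a\le1,\qquad 0<\gamma D\le1,\qquad\text{and}\qquad\gamma a=R(c,\sigma)\ \text{ if }\sigma>0.$$
Also, $a+Dp=1$.

*b) The function.* Let
$$L(\mathcal X)\triangleq\tfrac1\gamma|\mathcal X\cap\mathcal P|+a|\mathcal X\setminus\mathcal P|=a|\mathcal X|+D|\mathcal X\cap\mathcal P|,\qquad\Delta\triangleq D\eta\alpha.$$
Define
$$f_0(\mathcal X)\triangleq|\mathcal X|,\qquad f_{\mathcal P}(\mathcal X)\triangleq\operatorname{median}\big\{L(\mathcal X)-\Delta,\ |\mathcal X|,\ L(\mathcal X)+\Delta\big\}.$$
Then $f_{\mathcal P}(\emptyset)=0$ and $|f_{\mathcal P}-L|\le\Delta$. Moreover, $L(\mathcal X)-|\mathcal X|=D\big(|\mathcal X\cap\mathcal P|-p|\mathcal X|\big)$, so $f_{\mathcal P}=f_0$ on balanced sets.

*c) Its curvature.* The median is non-decreasing in each argument and commutes with a common shift. So if each argument grows by an amount in some interval, the median grows by an amount in the same interval.

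Adding an element of $\mathcal P$ increases each argument by $1$ or $1/\gamma$. Adding any other element increases each by $a$ or $1$. The marginal gains of $f_{\mathcal P}$ therefore lie in $[1,1/\gamma]$ for elements of $\mathcal P$, and in $[a,1]\subseteq[\gamma,1]$ for all others. Thus $f_{\mathcal P}$ is increasing and has total curvature at most $c$.

*d) Proof of ineq. (12).* Assume $E$. By (P1),
$$\gamma f^\star\ge s-\eta\alpha-\gamma\Delta\ge s-2\eta\alpha.$$
If $\sigma>0$, then (P2) gives
$$\gamma F(\mathcal A)\le\gamma\big(L(\mathcal S)+\Delta\big)\le\gamma as+3\gamma D\eta\alpha\le\mu s+3\eta\alpha.$$
If $\sigma=0$, then $\mu=\gamma$ and $\alpha\le s+\eta\alpha$. Since $\mathcal A$ is balanced,
$$\gamma F(\mathcal A)\le\gamma f_{\mathcal P}(\mathcal A)=\gamma|\mathcal A|\le\mu s+\eta\alpha.$$
In both cases, ineq. (12) follows. ∎

### C. Proof of part 2 (submodular functions)

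The claim is trivial for $\sigma=0$, so let $p\triangleq\sigma>0$. We adapt the truncated rank functions of [12]. With $b\triangleq(1-\sigma)s+\eta\alpha$, define
$$g(\mathcal X)\triangleq\min\{|\mathcal X|,\ |\mathcal X\cap\mathcal P|+b,\ s\},$$
$$f_{\mathcal P}(\mathcal X)\triangleq\gamma|\mathcal X|+c\,g(\mathcal X),\qquad f_0(\mathcal X)\triangleq\gamma|\mathcal X|+c\min\{|\mathcal X|,s\}.$$

The function $g$ is the truncation at $s$ of the non-decreasing submodular function $|\mathcal X\cap\mathcal P|+\min\{|\mathcal X\setminus\mathcal P|,b\}$. So $g$ is submodular, with marginal gains in $[0,1]$. Hence $f_{\mathcal P}$ is submodular, with marginal gains in $[\gamma,1]$, and its curvature is at most $c$.

For a balanced set $\mathcal X$,
$$|\mathcal X\cap\mathcal P|+b\ge\sigma|\mathcal X|+(1-\sigma)s\ge\min\{|\mathcal X|,s\},$$
so $f_{\mathcal P}(\mathcal X)=f_0(\mathcal X)$.

On $E$, fact (P1) gives $f^\star\ge s-\eta\alpha$, and fact (P2) gives
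$$F(\mathcal A)\le\gamma s+c(2\eta\alpha+b)\le(1-c\sigma)s+3\eta\alpha.$$
This proves ineq. (12). ∎

## Appendix E: Proof of Theorem 3

*a) Running time.* Suppose line 3 finds a set $\mathcal C$. The marginal gains in line 4 sum to $f(\mathcal A\setminus\mathcal C)<(1-\varepsilon)w(\mathcal A\setminus\mathcal C)$. So some weight is multiplied by a factor below $1-\varepsilon$, and $\Phi$ decreases by more than $\varepsilon$. By Lemma 2, there are at most $N+1$ rounds.

In each round, line 3 makes at most $\sum_{i\le\beta}\binom{k\beta}{i}\le(ek)^\beta$ evaluations, and line 4 makes at most $\alpha$. The initialization makes $2|\mathcal V|+1$.

*b) Approximation performance.* Consider the last round. Let $\mathcal B$ be a worst-case removal from $\mathcal A$, and put $\mathcal S\triangleq\mathcal A\setminus\mathcal B$ and $\mathcal C\triangleq\mathcal B\cap\mathcal H$. We claim that
$$w(\mathcal B\setminus\mathcal H)\le\varepsilon\,w(\mathcal S).\tag{13}$$
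This is clear if $\mathcal H=\mathcal A$. Otherwise $|\mathcal H|=k\beta$, so $\mathcal S$ contains at least $(k-1)\beta\ge\beta/\varepsilon$ elements of $\mathcal H$. Each of them is at least as heavy as each of the at most $\beta$ elements of $\mathcal B\setminus\mathcal H$. This proves ineq. (13). Now
$$\begin{aligned}
f(\mathcal S)&\ge f(\mathcal A\setminus\mathcal C)-u(\mathcal B\setminus\mathcal H)\\
&\ge(1-\varepsilon)\,w(\mathcal A\setminus\mathcal C)-w(\mathcal B\setminus\mathcal H)/\gamma\\
&\ge(1-\varepsilon-\varepsilon/\gamma)\,w(\mathcal S)\\
&\ge(\gamma-2\varepsilon)\,w(\mathcal S)/\gamma.
\end{aligned}$$
The first step is Lemma 1. The second uses the stopping rule and ineq. (4). The third uses $\mathcal S\subseteq\mathcal A\setminus\mathcal C$ and ineq. (13), and the last uses $\gamma\le1$.

By Lemma 3, $w(\mathcal S)/\gamma\ge f^\star$. This proves the theorem when $\gamma\ge2\varepsilon$, and the bound is trivial otherwise. ∎
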